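# Which Equilibria Survive Slight Misspecification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Berk-Nash equilibrium of a correctly specified game is self-confirming, but it need not be Nash. This paper determines what happens when players' models are only nearly correct. The game is finite, and payoffs include an additive shock with a wide enough range of conceivable values. Feedback is public, as when players observe action profiles, or the terminal node of a tree with perfect recall and at least two active players. As misspecification vanishes, the possible limits of the set of Berk-Nash equilibria are, up to observational equivalence, exactly the closed sets of self-confirming equilibria that meet every self-confirming component of nonzero index. In generic trees, an outcome therefore survives every slight misspecification if and only if its Nash equilibria have nonzero total index. Such outcomes exist, and they are sequential and strategically stable. The selection uses no trembles and no patience. If models must stay close to that of a player who knows the tree and its payoffs, slight misspecification can still eliminate all non-Nash play, but a non-sequential outcome may survive.

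## 1. Introduction

Equilibrium is often defended as the result of learning. In extensive-form games this defense delivers little. Players see only the path of play, so learning supports self-confirming equilibrium (Fudenberg and Levine, 1993a), in which beliefs about deviations may be wrong. To obtain Nash equilibrium or its refinements, the literature adds a source of experimentation, such as trembles or patience.

Esponda and Pouzo (2016), henceforth EP, extend the learning approach to players whose models may be wrong. In a Berk-Nash equilibrium, each player optimizes against the elements of her model that best fit her data in the Kullback-Leibler sense. EP show that, when models are correct, every Nash equilibrium is Berk-Nash and every Berk-Nash equilibrium is self-confirming. The reason to use their framework, however, is that models are seldom exactly correct. This paper asks which predictions remain valid when the analyst knows only that models are *nearly* correct.

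The answer is not self-confirming equilibrium. In a correct model, many parameter values fit the data perfectly and disagree about deviations. An arbitrarily small error can break these ties, and so determine beliefs off the path of play. It can lead a myopic player to take an action just often enough to learn that it is no better than her other actions. Small errors thus produce experimentation, and different errors produce different experiments. A prediction that is valid for all nearly correct models has to withstand all of them.

The main result identifies these predictions in finite games with noisy payoffs and public feedback (Assumptions 2 and 3). Give each connected component of self-confirming equilibria the sum of the indices of the Nash components that it contains. Theorem 1 shows that, up to observational equivalence, a closed set is a limit of sets of Berk-Nash equilibria if and only if it consists of self-confirming equilibria and meets every component of nonzero index. All such limits can be obtained with models that are fine finite grids in the space of all possible beliefs.

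For generic extensive-form games, it follows that the surviving outcomes are exactly those of nonzero index (Theorem 2). Each is the outcome of a stable set in the sense of Mertens (1989). Backward and forward induction thus emerge as robustness properties of a model in which players are myopic, never tremble, and do not reason about one another's payoffs.

Three further results delimit this conclusion. In any tree with perfect recall, observed terminal nodes and a payoff shock of any size, every correctly specified model has an arbitrarily small perturbation whose equilibria are all close to Nash (Theorem 3). The index characterization fails, however, if only perturbations of the model of a player who knows the game are allowed (Proposition 2). Finally, each limit set in Theorem 1 is approximately the set of possible limits of Bayesian learning, for a suitable grid and small logit shocks (Theorem 4).

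Learning foundations for Nash equilibrium and its refinements rely on imposed experiments (Fudenberg and Kreps, 1988) or on patience (Fudenberg and Levine, 1993b; Fudenberg and He, 2018, 2026). Bohren and Hauser (2021) and Frick, Iijima and Ishii (2023) study when learning is robust or fragile to small misspecification. Fudenberg, Lanzani and Strack (2021) and Jin (2026) refine Berk-Nash equilibrium for a fixed model. Here the model varies, and the result is a characterization of all limit sets in games.

On the technical side, the closest work is in the theory of strategic stability. That components of nonzero index persist under perturbation is a familiar principle (Ritzberger, 1994). It is applied to steady states of a learning model in Proposition H.1 of "Off-Path Experimentation and Equilibrium Selection" (2026). Converses for payoff perturbations of games with duplicate strategies are due to Govindan and Wilson (2005), Govindan, Laraki and Pahl (2023), and Pahl and Pimienta (2024). I borrow from them, and from O'Neill (1953), the use of Hopf's theorem to cancel fixed points. In the present problem the game cannot be changed, cancellation takes place through profiles that are not Nash, and each player can respond only to what her own data reveal. The main new step is to implement the required responses by likelihood maximization. Tilting a likelihood to induce exploration goes back to Kumar and Becker (1982), and Whitmeyer (2026) perturbs the predicted distribution of an auxiliary report to single out a Berk-Nash equilibrium.

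Section 2 presents the framework and Section 3 the characterization. Section 4 relates it to other solution concepts, Section 5 considers learning, and Section 6 discusses the assumptions.

## 2. The framework

### 2.1 The environment

**Objective game.** The game is that of EP without private signals; private information is accommodated in Example 2.2. There is a finite set $I$ of players. Player $i$ has finite sets of actions $X^i$ and consequences $Y^i$, and a payoff function $\pi^i:X^i\times Y^i\to\mathbb R$. Her consequence, which she observes, depends on the action profile and a random state.

Let $\Sigma=\prod_i\Delta(X^i)$, and let $\Sigma^\circ$ be the set of totally mixed profiles. When $i$ plays $x$ and the others follow $\sigma$, her consequence has distribution $Q^i_\sigma(\cdot\mid x)$ and her expected payoff is $u^i_x(\sigma)$. Put $\bar u^i(\sigma)=\sigma^i\cdot u^i(\sigma)$. A pair $(x,y)$ is *feasible* if $Q^i_\sigma(y\mid x)>0$ for some $\sigma$.

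**Subjective model.** A *kernel* of player $i$ is a map $Q:X^i\to\Delta(Y^i)$. The distance between two kernels is the largest $\ell^1$ distance between their values. A subjective model $\Theta=(\Theta^i)_i$ gives each player a nonempty set of kernels. Every model is required to satisfy EP's regularity condition.

**Assumption 1.** Each $\Theta^i$ is compact, and the kernels in $\Theta^i$ that are positive on all feasible pairs are dense in $\Theta^i$.

Let $D(\cdot\|\cdot)$ be relative entropy, with the convention $0\cdot\infty=0$. The *best fits* at $\sigma$ are the minimizers over $\Theta^i$ of
$$K^i(\sigma,Q)=\sum_x\sigma^i_x\,D\big(Q^i_\sigma(\cdot\mid x)\,\|\,Q(\cdot\mid x)\big).$$
The *perceived payoff vector* of $Q$ is $\big(\sum_yQ(y\mid x)\pi^i(x,y)\big)_{x\in X^i}$. Let $V^i(\sigma)$ be the convex hull of the perceived payoff vectors of the best fits. Say that $\sigma^i$ is *optimal for* a vector $v$ if it is supported on $\arg\max_x v_x$.

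A profile $\sigma$ is a **Berk-Nash equilibrium** if each $\sigma^i$ is optimal for some element of $V^i(\sigma)$. The set of equilibria is $BN(\Theta)$. By Lemma 1 of EP, the best-fit correspondence is upper hemicontinuous with nonempty compact values. The same is then true of $V=\prod_iV^i$.

**Payoffs and feedback.** The characterization uses two assumptions on the objective game.

**Assumption 2 (noisy payoffs).**

(i) $Y^i=Z^i\times\mathcal E$ for a finite set $\mathcal E\subset\mathbb R$, and $\pi^i(x,z,e)=\pi_0^i(x,z)+e$, where $\pi^i_0$ is normalized to lie in $[0,1]$. The shock $e$ is independent of play:
$$Q^i_\sigma(\cdot\mid x)=P^i_\sigma(\cdot\mid x)\otimes\nu .$$
Its distribution $\nu$ has mean zero and charges some point strictly between $\min\mathcal E$ and $\max\mathcal E$. Put $M=\min\{-\min\mathcal E,\max\mathcal E\}>0$.

(ii) $M>1$.

The extreme shocks may be arbitrarily rare. They may even have probability zero, in which case the assumption says only that players can conceive of a windfall and of a loss.

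**Assumption 3 (public feedback).** There are linear maps $T^i$ on $\mathbb R^{X^i}$ such that, with $T\sigma=(T^i\sigma^i)_i$ and $R=T(\Sigma)$:

(i) each $\bar u^i(\sigma)$ depends only on $T\sigma$;

(ii) if $\sigma\in\Sigma^\circ$ and $\theta\in\Sigma$ satisfy $\theta^i=\sigma^i$ and $Q^i_\theta=Q^i_\sigma$ for some $i$, then $T\theta=T\sigma$;

(iii) $T$ is injective on $\Sigma$, or $\dim R\ge3$.

Thus $T\sigma$ is the observable part of the profile. It has to be identified only when all actions are played. Nothing is assumed about identification at other profiles.

### 2.2 Examples

**Example 2.1. Observed actions.** If each player observes the action profile with a fixed positive probability, Assumption 3 holds with $T$ the identity. $\square$

**Example 2.2. Trees.** A *tree* means a finite extensive-form game with perfect recall, chance moves of positive probability, and at least two players who have a nontrivial choice. Actions are pure strategies, and $Z^i=Z$ is the set of terminal nodes.

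Let $r^i_\sigma(z)$ be the probability that $\sigma^i$ selects a pure strategy consistent with $z$. The *outcome* of $\sigma$ is $\rho_\sigma(z)=p(z)\prod_ir^i_\sigma(z)$, where $p(z)$ is the product of the chance probabilities leading to $z$. By Kuhn's theorem, $r^i_\sigma(z)$ is the product of $i$'s behavior probabilities on the path to $z$. At information sets that are reached, these are determined by the outcome. Hence
$$\rho_\theta=\rho_\sigma\iff r^i_\theta(z)=r^i_\sigma(z)\ \text{ for all } i \text{ and all } z\in\operatorname{supp}\rho_\sigma. \tag{1}$$
In particular, the profiles with a given outcome $\rho$ form a product $\Sigma_\rho=\prod_i\Sigma^i_\rho$ of convex sets.

Assumption 3 holds with $T^i\sigma^i=r^i_\sigma$. Part (i) is immediate, and (ii) follows from (1). The dimension of $R$ is that of the space of behavior profiles. If it is less than three, there are exactly two nontrivial choices, both binary and made by different players, and $T$ is injective. $\square$

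The *standard model* is $\Theta^i=\{Q^i_\sigma:\sigma\in\Sigma\}$. It describes a player who knows the game but not her opponents' strategies.

**Example 2.3. Entry.** A firm enters with probability $a$. The incumbent accommodates with probability $y$ and otherwise fights. Entry is profitable if and only if it is accommodated, and accommodation is the incumbent's strict best response to entry. Under the standard model, staying out is an equilibrium outcome.

Under Assumption 2(i), change the entrant's model slightly. Her conjecture $\theta\in[0,1]$ about $y$ now comes with a mean-zero shock distribution $q_\theta$ such that $D(\nu\|q_\theta)=\kappa(1-\theta)$. Her divergence is $aD(y\|\theta)+\kappa(1-\theta)$. If $a=0$, her only best fit is $\theta=1$, and she wants to enter. If $a>0$, the incumbent learns this and accommodates, and again $\theta=1$. For every $\kappa>0$, entry followed by accommodation is the only equilibrium. $\square$

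### 2.3 Slight misspecification and the index

**Definition 1.** A model is **$\varepsilon$-correct** if, for all $i$ and $\sigma$, some kernel in $\Theta^i$ is within $\varepsilon$ of $Q^i_\sigma$. It is an **$\varepsilon$-grid** if each $\Theta^i$ is finite and every kernel of player $i$ is within $\varepsilon$ of $\Theta^i$.

An $\varepsilon$-grid is $\varepsilon$-correct, and a $0$-correct model is correctly specified in the sense of EP. A correctly specified model contains the standard model, and so retains all of its equilibria. Any selection among these must come from $\varepsilon>0$.

Define
$$g^i(\sigma)=\max_x\sigma^i_x\,|u^i_x(\sigma)-\bar u^i(\sigma)|,\qquad g=\max_ig^i,\qquad SC=\{\sigma:g(\sigma)=0\}.$$
EP call a profile self-confirming if each player optimizes against some kernel that is correct for the actions she plays. Every such profile belongs to $SC$. Under Assumption 2 the converse holds, since a player may expect the worst shock after any other action. The set $SC$ is compact and semialgebraic, so it has finitely many connected components.

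For a continuous map $v:\Sigma\to\prod_i\mathbb R^{X^i}$, let $\Phi_v(\sigma)$ be the point of $\Sigma$ nearest to $\sigma+v(\sigma)$ (Gül, Pearce and Stacchetti, 1993). Its fixed points are the profiles $\sigma$ that are optimal for $v(\sigma)$. Those of $\Phi_u$ are the Nash equilibria, which lie in $SC$.

**Definition 2.** The **index** of a component $C$ of $SC$ is the fixed-point index of $\Phi_u$ on a small neighborhood of $C$ in $\Sigma$. The component is **essential** if its index is nonzero.

The index of $C$ is the sum of the usual indices of the Nash components in $C$. The indices add up to one, so an essential component exists. McLennan (2018) is a reference for the properties of the index.

## 3. The limits of Berk-Nash equilibria

The first result needs neither Assumption 2 nor Assumption 3.

**Proposition 1.** *For every finite game and $\delta>0$ there is $\varepsilon>0$ such that, for every $\varepsilon$-correct model, all Berk-Nash equilibria are within $\delta$ of $SC$, and there is one within $\delta$ of each essential component.*

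*Proof.* See the Appendix.

This is not a direct consequence of continuity, because beliefs about rare actions may be far from the truth however small $\varepsilon$ is. The point is that such errors cannot create an equilibrium far from $SC$, and so cannot change the index of a component of $SC$.

The main theorem says that there are no other restrictions. Convergence of sets is in the Hausdorff metric.

**Theorem 1.** *Suppose that Assumptions 2 and 3 hold, and let $L\subset R$ be nonempty and closed. The following are equivalent.*

*(a) There are $\varepsilon_n$-correct models $\Theta_n$, with $\varepsilon_n\to0$, such that $T(BN(\Theta_n))\to L$.*

*(b) There are $\varepsilon_n$-grids $\Theta_n$, with $\varepsilon_n\to0$, such that $T(BN(\Theta_n))\to L$.*

*(c) $L\subset T(SC)$, and $L$ meets $T(C)$ for every essential component $C$.*

Call a closed set $A\subset R$ **robust** if for every $\delta>0$ there is $\varepsilon>0$ such that each $\varepsilon$-correct model has an equilibrium $\sigma$ with $T\sigma$ within $\delta$ of $A$.

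**Corollary 1.** *Under Assumptions 2 and 3, a closed set is robust if and only if it contains $T(C)$ for some essential component $C$.*

*Proof.* Sufficiency follows from Proposition 1. If $A$ contains no such set, choose a point of $T(C)\setminus A$ for each essential $C$. By Theorem 1 these finitely many points form a limit set, and it is at positive distance from $A$. $\square$

The proof of Theorem 1 passes through the following class of maps.

**Definition 3.** A **$\gamma$-adjustment** is a continuous map $h:\Sigma\to\Sigma^\circ$ such that, for every $i$, the value $h^i(\sigma)$ depends only on $(\sigma^i,T\sigma)$, and
$$(h^i(\sigma)-\sigma^i)\cdot u^i(\sigma)>0\quad\text{whenever } g^i(\sigma)\ge\gamma .$$

An adjustment must improve a player's payoff when the actions she uses perform visibly differently. Elsewhere it may move in any direction.

**Lemma 1.** *Suppose that Assumptions 2 and 3 hold. For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Let $h$ be a $\gamma$-adjustment, let $F\subset\Sigma^\circ$ be a finite set on which $g\le\gamma$, and let $\delta>0$. Then there is an $\varepsilon$-grid $\Theta$ such that $F\subset BN(\Theta)$ and every point of $T(BN(\Theta))$ is within $\delta$ of $T(F\cup\operatorname{Fix}h)$.*

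*Proof.* See the Appendix.

The idea is to index kernels by a profile $\theta$ that includes the player's *own* strategy. After action $x$, the kernel predicts $z$ as if the others followed $\theta$, and it mispredicts the shock by exactly $\kappa(1-\ln\theta^i_x)$ units of relative entropy. This error has two effects.

First, its average is minimized at $\theta^i=\sigma^i$, where it is of order $\kappa$. The best fit therefore records the player's own behavior, and the model is nearly correct. Second, only the size of the error affects the fit. Its direction can be used to shift perceived payoffs, by a little for frequent actions and by a lot for rare ones. The shifts make unplayed actions attractive, so that all actions are played and $T\sigma$ is identified. They then steer play according to $h$.

**Lemma 2.** *Suppose that Assumption 3 holds. Fix $\gamma,\delta>0$ and a point $\sigma_C$ in each essential component $C$. There is a $\gamma$-adjustment $h$ such that every point of $T(\operatorname{Fix}h)$ is within $\delta$ of some $T\sigma_C$.*

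*Proof.* See the Appendix.

*Proof of Theorem 1.* Clearly (b) implies (a), and (a) implies (c) by Proposition 1. Assume (c) and fix $\varepsilon,\delta>0$. Take $\gamma$ from Lemma 1. Choose the points $\sigma_C\in C$ so that $T\sigma_C\in L$, and take $h$ from Lemma 2. Since $L\subset T(SC)$, there is a finite set $F\subset\Sigma^\circ$ with $g\le\gamma$ on $F$ and with $T(F)$ within Hausdorff distance $\delta$ of $L$. Lemma 1 gives an $\varepsilon$-grid for which $T(BN(\Theta))$ is within Hausdorff distance $2\delta$ of $L$. This proves (b). $\square$

## 4. Relationship to other solution concepts

### 4.1 Sequential equilibrium and strategic stability

In a tree, let $\mathcal O$ be the set of outcomes of profiles in $SC$. When $\mathcal O$ is finite, each Nash component has a single outcome. The *index of an outcome* is then the sum of the indices of the Nash components that induce it. Let $\mathcal O^*$ be the set of outcomes of nonzero index.

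**Theorem 2.** *Fix a tree and suppose that Assumption 2 holds. For Lebesgue-almost every assignment of terminal payoffs, $\mathcal O$ is finite and $\mathcal O^*$ is nonempty. For these payoffs, a set $L$ of outcomes is the limit of the sets of equilibrium outcomes of some $\varepsilon_n$-correct models, with $\varepsilon_n\to0$, if and only if*
$$\mathcal O^*\subset L\subset\mathcal O .$$
*The models can be taken to be $\varepsilon_n$-grids. In particular, an outcome survives every vanishing misspecification if and only if its index is nonzero.*

*Proof.* See the Appendix.

A Nash component of nonzero index contains a Mertens-stable set (Demichelis and Ritzberger, 2003). Such a set contains a proper equilibrium (Mertens, 1989), and the outcome of a proper equilibrium is sequential (van Damme, 1984; Kohlberg and Mertens, 1986). Every outcome in $\mathcal O^*$ is therefore stable and sequential. With perfect information and generic payoffs, $\mathcal O^*$ consists of the backward induction outcome. The case $L=\mathcal O^*$ shows that one sequence of grids removes all other outcomes at once.

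Theorem 1 also applies to nongeneric trees, such as finitely repeated games. Choosing a proper equilibrium in each essential component gives arbitrarily fine grids whose equilibrium outcomes are all close to proper equilibrium outcomes.

### 4.2 Players who know the game

The grids above contain kernels that a player who knew the game would dismiss. One may instead fix a correct model and require the perturbed model to be close to it in the Hausdorff metric. Proposition 1 still applies. The next result shows that non-Nash play can still be eliminated, even if the shock is arbitrarily small.

**Theorem 3.** *Consider a tree with arbitrary payoffs that satisfies Assumption 2(i). Let $\Theta_0$ be any correctly specified model, and let $\varepsilon,\delta>0$. There is a finite model $\Theta$, with each $\Theta^i$ within Hausdorff distance $\varepsilon$ of $\Theta_0^i$, such that every Berk-Nash equilibrium is within $\delta$ of a Nash equilibrium.*

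*Proof.* See the Appendix.

Here "Nash" cannot be replaced by "sequential." Consider the following tree, with payoffs given before normalization. Player 1 chooses $O$, $\mathsf L$ or $\mathsf R$. Action $O$ ends the game and gives everyone zero. After $\mathsf L$ or $\mathsf R$, which they cannot distinguish, players 2 and 3 simultaneously choose $\mathsf A$ or $\mathsf B$. Each gets one if they match and zero otherwise.

If they match with probability $y$, player 1 gets $8y-7$ from $\mathsf L$ and $5-8y$ from $\mathsf R$. In a sequential equilibrium $y$ is $1$ or $1/2$. Player 1 can then obtain one, so she never chooses $O$.

**Proposition 2.** *In this tree, for every $a_0\in(0,1)$ there is $\varepsilon>0$ such that every model within Hausdorff distance $\varepsilon$ of the standard model has an equilibrium in which $O$ has probability at least $1-a_0$.*

*Proof.* See the Appendix.

A player who knows this game cannot be optimistic about $\mathsf L$ and $\mathsf R$ at once. Her beliefs can pass from one kind of optimism to the other only through beliefs that support $O$.

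## 5. Equilibrium foundation

Consider EP's learning process. The game is played repeatedly. Each player starts from a full-support prior on $\Theta^i$, updates by Bayes' rule, and maximizes her current expected payoff plus a privately observed perturbation. I take independent logit perturbations of scale $\tau$, so a player with perceived payoffs $v$ chooses $x$ with probability proportional to $\exp(v_x/\tau)$.

Let $\sigma_t$ be the profile of these choice probabilities at date $t$. Call $\sigma$ a *limit of learning* if $\sigma_t\to\sigma$ with positive probability; EP call such a profile stable. Their Theorem 2 states that a limit of learning is an equilibrium of the perturbed game: each $\sigma^i$ is the logit response to some element of $V^i(\sigma)$.

**Theorem 4.** *Suppose that Assumptions 2 and 3 hold, that the closed set $L$ satisfies condition (c) of Theorem 1, and that $\varepsilon,\delta>0$. There are an $\varepsilon$-grid and a scale $\tau\in(0,\varepsilon)$ such that, for all full-support priors, the image under $T$ of the set of limits of learning is within Hausdorff distance $\delta$ of $L$.*

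*Proof.* See the Appendix.

In a generic tree, there are thus arbitrarily fine grids under which the outcomes that myopic Bayesians can converge to are, approximately, those in $\mathcal O^*$. The theorem does not assert that play converges almost surely.

## 6. Discussion

**Importance of Assumption 3.** Some restriction on feedback is needed for Theorem 1. Suppose that two players solve unrelated decision problems and do not observe each other. Every equilibrium set is then a product, and so is every limit. With $T$ the identity, condition (c) does not impose this. Proposition 1 continues to hold, but I have no converse for arbitrary feedback.

**Robustness and typical errors.** The models that eliminate equilibria are constructed for the game at hand, and they depend on all players' payoffs. The results identify the predictions that are safe when the players' errors are unknown. They do not say that a typical error eliminates the others. Indeed, the case $L=T(SC)$ shows that some errors eliminate nothing.

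**Knowledge of the game.** Consider a generic tree that satisfies Assumption 2(i). By Proposition 1 and Theorem 3, the outcomes that survive all small perturbations of the standard model include $\mathcal O^*$ and are Nash outcomes. Proposition 2 exhibits an obstruction that the index of the outcome does not detect. An exact characterization for this smaller class of perturbations remains open.

## Appendix

Write $\sigma[\beta]$ for the profile in which each player follows $\sigma$ with probability $1-\beta$ and randomizes uniformly otherwise. Then
$$Q^i_{\sigma[\beta]}\ge(1-\beta)^{|I|}Q^i_\sigma. \tag{2}$$
The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm.

**Claim A.** *Under Assumption 2(i), if $c>0$ and $|m|\le M(1-e^{-c})$, there is $q\in\Delta(\mathcal E)$ with mean $m$ and $D(\nu\|q)=c$.*

*Proof.* Mix $\nu$ with a point mass at $\min\mathcal E$ or $\max\mathcal E$ to obtain a distribution $q_0$ with mean $m$. The weight on the point mass is at most $1-e^{-c}$, so $D(\nu\|q_0)\le c$. Let $q_1$ be the distribution with mean $m$ on the two extreme points of $\mathcal E$. Then $D(\nu\|q_1)=\infty$. On the segment from $q_0$ to $q_1$ the mean is constant, and the divergence is continuous with values in $[0,\infty]$. It therefore takes the value $c$. $\square$

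### Proof of Proposition 1

Given $\beta\in(0,1)$, let $b>0$ be a lower bound for $Q^i_{\sigma[\beta]}$ on feasible pairs, uniform in $i$ and $\sigma$. If $\varepsilon\le\beta b$, an $\varepsilon$-correct model contains a kernel $Q\ge(1-\beta)Q^i_{\sigma[\beta]}$. By (2),
$$K^i(\sigma,Q)\le-(|I|+1)\ln(1-\beta).$$
So the minimal divergence is at most some $\omega(\varepsilon)>0$, uniformly over profiles and $\varepsilon$-correct models, with $\omega(\varepsilon)\to0$. By Pinsker's inequality, every best fit satisfies
$$\sigma^i_x\,\|Q(\cdot\mid x)-Q^i_\sigma(\cdot\mid x)\|_1^2\le2\omega(\varepsilon). \tag{3}$$
Put $\zeta=(1+\max|\pi|)\sqrt{2\omega(\varepsilon)}$. Then $\sigma^i_x|v^i_x-u^i_x(\sigma)|\le\zeta$ for all $v\in V(\sigma)$.

Suppose that $\sigma$ is optimal for a vector $v$ satisfying the weaker bound
$$\sigma^i_x\,|v^i_x-u^i_x(\sigma)|\le2\zeta\quad\text{for all }i,x. \tag{4}$$
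For each action that is played, $v^i_x=\sigma^i\cdot v^i$. Hence $g^i(\sigma)\le2(1+|X^i|)\zeta$.

We may assume that the open $\delta$-neighborhoods $N_C\subset\Sigma$ of the components have disjoint closures. Outside their union $g$ is bounded away from zero. For small $\varepsilon$, every $\sigma$ as above therefore lies in $\bigcup_CN_C$. This proves the first assertion.

By Cellina's (1969) theorem, an upper hemicontinuous correspondence with nonempty compact convex values on a compact domain admits continuous functions whose graphs lie in any given neighborhood of its graph. Let $v_n$ be such a function for $V$ and the $1/n$-neighborhood. For large $n$, the vectors $tv_n(\sigma)+(1-t)u(\sigma)$ satisfy (4) for all $\sigma$ and $t\in[0,1]$. The homotopy $\Phi_{tv_n+(1-t)u}$ then has no fixed point on the boundary of $N_C$ in $\Sigma$.

If $C$ is essential, $\Phi_{v_n}$ must have a fixed point $\sigma_n\in N_C$. A limit point $(\sigma,v)$ of $(\sigma_n,v_n(\sigma_n))$ belongs to the graph of $V$, and $\sigma$ is optimal for $v$. So $\sigma$ is an equilibrium within $\delta$ of $C$. $\square$

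### Proof of Lemma 1

*Step 1: constants.* The full-support kernels whose shock marginal differs from $\nu$ after every action are dense among all kernels. Choose a finite $\varepsilon$-dense set $\Gamma^i$ of them. Taking marginals cannot increase relative entropy, so there is $c_0>0$ with
$$K^i(\sigma,Q)\ge c_0\quad\text{for all } i,\ \sigma \text{ and } Q\in\Gamma^i. \tag{5}$$
Choose, in this order, positive numbers $\kappa$, $\alpha$ and $\eta_0<1$ such that
$$\kappa(1+\ln|X^i|)<c_0\ \text{ for all } i,\qquad 1+\alpha<M,\qquad 2\alpha\le M(1-e^{-\kappa}),\qquad M(1-\eta_0^\kappa)\ge1+\alpha .$$
Set $\gamma=\alpha\eta_0/2$. Now let $h$, $F$ and $\delta$ be given.

*Step 2: kernels.* Call $(\theta,v)\in\Sigma^\circ\times\mathbb R^{X^i}$ *admissible* if, for every $x$,
$$|v_x-u^i_x(\theta)|\le\begin{cases}1+\alpha&\text{if }\theta^i_x\le\eta_0,\\ 2\alpha&\text{if }\theta^i_x>\eta_0.\end{cases}$$
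In both cases the bound is at most $M(1-e^{-c_x})$, where $c_x=\kappa(1-\ln\theta^i_x)$. Claim A gives $q_x$ with mean $v_x-u^i_x(\theta)$ and $D(\nu\|q_x)=c_x$. Define
$$Q[\theta,v](\cdot\mid x)=P^i_\theta(\cdot\mid x)\otimes q_x .$$
This kernel is positive on feasible pairs and has perceived payoff vector $v$. Its divergence at $\sigma$ does not depend on $v$ and equals
$$J^i(\sigma,\theta)=\sum_x\sigma^i_x\Big[D\big(P^i_\sigma(\cdot\mid x)\|P^i_\theta(\cdot\mid x)\big)+\kappa(1-\ln\theta^i_x)\Big].$$
This formula defines a lower semicontinuous function on $\Sigma\times\Sigma$ that is continuous on $\Sigma\times\Sigma^\circ$. By Gibbs' inequality, $J^i(\sigma,\theta)\ge J^i(\sigma,\sigma)$, with equality if and only if
$$\theta^i=\sigma^i\quad\text{and}\quad P^i_\theta(\cdot\mid x)=P^i_\sigma(\cdot\mid x)\ \text{ whenever }\sigma^i_x>0. \tag{6}$$
Moreover $J^i(\sigma,\sigma)\le\kappa(1+\ln|X^i|)<c_0$. By (2), $J^i(\sigma,\sigma[\beta])\to J^i(\sigma,\sigma)$ as $\beta\to0$.

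*Step 3: perceived payoffs.* For $\eta\in(0,\eta_0]$ put
$$\tilde u^i_x(\sigma)=\max\{u^i_x(\sigma),\,1-\sigma^i_x/\eta\}\in[0,1].$$
This equals $u^i_x$ when $\sigma^i_x\ge\eta$, and equals one when $\sigma^i_x=0$. Hence $(h^i-\sigma^i)\cdot(\tilde u^i-u^i)\ge-|X^i|\eta$. By compactness, we can fix $\eta$ so small that $(h^i-\sigma^i)\cdot\tilde u^i>0$ wherever $g^i\ge\gamma$.

Let $\lambda^i=\min\{1,\max\{0,g^i/\gamma-1\}\}$, and define the continuous map
$$v^i(\sigma)=\lambda^i\tilde u^i+(1-\lambda^i)\bar u^i\mathbf 1+\alpha\,(h^i-\sigma^i),$$
with all terms evaluated at $\sigma$. It depends only on $(\sigma^i,T\sigma)$.

The pair $(\theta,v^i(\theta))$ is admissible for every $\theta\in\Sigma^\circ$. Indeed, $|v^i_x-u^i_x|\le1+\alpha$ always. If $\theta^i_x>\eta_0$, then $\tilde u^i_x=u^i_x$ and $(1-\lambda^i)|\bar u^i-u^i_x|\le2\gamma/\eta_0=\alpha$. Similarly, for $\theta\in F$ the pair $(\theta,\bar u^i(\theta)\mathbf 1)$ is admissible, with strict inequalities.

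The map $v$ has two further properties.

(I) *If $\sigma$ is optimal for $v(\sigma)$, then $h(\sigma)=\sigma$.* Optimality gives $(h^i-\sigma^i)\cdot v^i\le0$, while by construction $(h^i-\sigma^i)\cdot v^i\ge\alpha\|h^i-\sigma^i\|^2$.

(II) *If $\sigma^i_x=0$ for some $x$, then $\sigma^i$ is not optimal for any convex combination of vectors $v^i(\theta)$ with $\theta^i=\sigma^i$.* Such a combination has the form $w+\alpha(\hat h-\sigma^i)$, where $\hat h$ is totally mixed and $w$ attains its maximum at $x$. Since $\hat h_x>\sigma^i_x$, some $x'$ has $\hat h_{x'}<\sigma^i_{x'}$. Action $x'$ is played and is perceived to be strictly worse than $x$.

*Step 4: the grid.* Let $(\theta_k)$ be dense in $\Sigma^\circ$, and put
$$\Theta^i_n=\Gamma^i\cup\{Q[\theta_k,v^i(\theta_k)]:k\le n\}\cup\{Q[\theta,\bar u^i(\theta)\mathbf 1]:\theta\in F\}.$$
This is an $\varepsilon$-grid, and it satisfies Assumption 1. At $\sigma\in F$, the kernel $Q[\sigma,\bar u^i(\sigma)\mathbf 1]$ is a best fit and makes player $i$ indifferent among all actions. Thus $F\subset BN(\Theta_n)$.

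It remains to show that if $\sigma_n\in BN(\Theta_n)$ converges to $\sigma$ along a subsequence, then $T\sigma\in T(F\cup\operatorname{Fix}h)$. By compactness, the lemma then holds with $\Theta=\Theta_n$ for large $n$.

Along the subsequence, Step 2 gives
$$\limsup_n\ \min_{Q\in\Theta^i_n}K^i(\sigma_n,Q)\le\inf_kJ^i(\sigma,\theta_k)=J^i(\sigma,\sigma)<c_0 .$$
By (5), kernels in $\Gamma^i$ are eventually not best fits. By Carathéodory's theorem, $\sigma^i_n$ is optimal for a convex combination of the perceived payoff vectors of $|X^i|+1$ best fits. Pass to a further subsequence along which the weights and the indexing profiles converge. By lower semicontinuity, each limiting profile $\theta$ satisfies (6).

Suppose that, for some player $i$, one of these profiles $\theta$ belongs to $F$. Then $\theta$ is totally mixed, and (6) gives $\sigma^i=\theta^i$ and $Q^i_\sigma=Q^i_\theta$. By Assumption 3(ii), $T\sigma=T\theta\in T(F)$.

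Otherwise, each $\sigma^i$ is optimal for a convex combination of vectors $v^i(\theta)$ with $\theta$ satisfying (6). By (II), $\sigma$ is totally mixed. Assumption 3(ii) then gives $T\theta=T\sigma$, so $v^i(\theta)=v^i(\sigma)$. By (I), $\sigma\in\operatorname{Fix}h$. $\square$

### Proof of Lemma 2

Open sets are taken relative to the affine hulls of $\Sigma$ and $R$, except for the sets $N_C$. We may assume that $R$ is not a point, since otherwise $\Sigma$ is a point.

Let $N_C$ be the set of points of $\Sigma$ at distance less than $\delta'$ from the component $C$. Take $\delta'$ so small that these sets have disjoint closures and lie in $\{g<\gamma\}$. The open set $W_C=N_C\cap\Sigma^\circ$ is connected. To see this, note that it is the union, over $\sigma\in C$, of the convex sets $B(\sigma,\delta')\cap\Sigma^\circ$, and that those with nearby centers intersect.

*Step 1: a first adjustment.* Let $\ell^i_x(\sigma)$ be proportional to $\exp(u^i_x(\sigma)/\tau+b^i_x)$, where $|b^i_x|<1$. We have $\max_xu^i_x-\bar u^i\ge g^i$. Hence, uniformly in $\sigma$ and $b$,
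$$(\ell^i-\sigma^i)\cdot u^i\ge g^i-o(1)\quad\text{as }\tau\to0 .$$
Fix $\tau$ so small that $\ell$ is a $\gamma$-adjustment and $(\ell-\sigma)\cdot u>0$ outside $\bigcup_CN_C$. Outside this set we also have $(\Phi_u-\sigma)\cdot u\ge\|\Phi_u-\sigma\|^2>0$. The straight homotopy from $\ell$ to $\Phi_u$ has no fixed point there. So the fixed points of $\ell$ lie in $\bigcup_CW_C$, and those in $W_C$ have total index equal to that of $C$.

The fixed points solve $\ln\sigma^i-u^i(\sigma)/\tau=b^i$ modulo constant vectors. By Sard's theorem we may choose $b$ to be a regular value of the left side. The fixed points are then isolated, and hence finite in number.

By Assumption 3(i), $\ell=\hat\ell\circ T$ for a continuous map $\hat\ell:R\to\Sigma^\circ$. Put $G(r)=T\hat\ell(r)-r$. The map $T$ is a bijection from the fixed points of $\ell$ to those of $T\circ\hat\ell$, which are the zeros of $G$. It preserves their indices, by the commutativity property of the index.

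*Step 2: a partial inverse of $T$.* In each $W_C$, mark the fixed points of $\ell$ and one further point $m_C$. Choose the points $m_C$ so that all marked points have distinct images under $T$, and so that $Tm_C$ is within $\delta$ of $T\sigma_C$ when $C$ is essential.

We construct disjoint connected open sets $U_C\subset R$ and a continuous map $s$ on $U=\bigcup_CU_C$ such that $U_C$ contains the images of the marked points of $W_C$, and
$$Ts(r)=r,\qquad s(U_C)\subset W_C .$$
If $T$ is injective, take $U_C=T(W_C)$ and $s=T^{-1}$.

Otherwise $\dim R\ge3$. Join the marked points of $W_C$ by a polygonal path in $W_C$ in which no two marked vertices are adjacent. The map $T$ is open between the affine hulls, so a small movement of the unmarked vertices puts their images in general position. Since $\dim R\ge3$, the map $T$ is then injective on the union of all the paths.

The inverse of $T$ on the images of the paths differs from a fixed affine right inverse by a continuous function with values in the kernel of $T$ on the tangent space of $\Sigma$. Extend this function by Tietze's theorem, which defines $s$. Let $U_C$ be a sufficiently thin neighborhood of the image of the path in $W_C$.

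*Step 3: cancellation.* Any finite subset of a connected open set lies in the interior of an embedded closed ball in that set. Choose such a ball $A_C\subset U_C$ for the images of the marked points. The degree of $G$ on its boundary is, up to sign, the index of $C$.

If that index is zero, Hopf's theorem, which states that a map of degree zero from the boundary of a $d$-ball to $\mathbb R^d\setminus\{0\}$ extends over the ball, gives an extension of $G|_{\partial A_C}$ without zeros. If the index is not zero, identify $A_C$ with the unit ball so that $Tm_C$ is its center, and extend $G|_{\partial A_C}$ homogeneously. The only zero is then $Tm_C$.

We obtain a continuous vector field $\tilde G$ on $R$ that equals $G$ outside the compact set $A=\bigcup_CA_C$. Its zeros are the points $Tm_C$ with $C$ essential.

*Step 4: the adjustment.* Choose the following objects.

- $S^i$ is a linear right inverse of the restriction of $T^i$ to vectors whose coordinates sum to zero.
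- $\chi:R\to[0,1]$ is continuous, equals one on $A$, and has compact support in $U$.
- $\psi^i\in[0,1]$ is a continuous function of $g^i(\sigma)$. It is zero if $g^i(\sigma)\ge\gamma$ and one if $g^i(\sigma)\le\max_{r\in A}g(s(r))$. This maximum is less than $\gamma$.

With $r=T\sigma$, define
$$H^i(\sigma)=\psi^i\tilde G^i(r)+(1-\psi^i)G^i(r),$$
$$h^i(\sigma)=(1-\chi(r))\,\ell^i(\sigma)+\chi(r)\big[s^i(r)+\beta S^iH^i(\sigma)\big].$$
Here $\beta\in(0,1)$ is so small that the bracket is totally mixed whenever $r$ is in the support of $\chi$. The map $h$ is continuous with values in $\Sigma^\circ$, and $h^i$ depends only on $(\sigma^i,r)$. Also
$$T^ih^i(\sigma)-r^i=(1-\chi)G^i(r)+\chi\beta H^i(\sigma). \tag{7}$$

Suppose that $g^i(\sigma)\ge\gamma$. Then (7) gives $T^ih^i=T^i(\sigma^i+t(\ell^i-\sigma^i))$, with $t=1-\chi+\chi\beta\in(0,1]$. By Assumption 3(i),
$$(h^i-\sigma^i)\cdot u^i=t(\ell^i-\sigma^i)\cdot u^i>0 .$$
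So $h$ is a $\gamma$-adjustment.

Finally, let $h(\sigma)=\sigma$. If $r\notin A$, then $H(\sigma)=G(r)=\tilde G(r)$, and (7) gives $\tilde G(r)=0$. If $r\in A$, then $\chi=1$, and (7) gives $H(\sigma)=0$. Hence $\sigma=s(r)$, so every $\psi^i$ equals one, and again $\tilde G(r)=0$. In both cases $T\sigma=Tm_C$ for an essential $C$. $\square$

### Proof of Theorem 2

*Finiteness.* The argument adapts that of Kreps and Wilson (1982). Fix supports $B^i\subset X^i$. All profiles with these supports reach the same set $Z_B$ of terminal nodes. The vectors $(r^i_\sigma(z))_{z\in Z_B}$ have positive coordinates and form a relatively open convex set. Let $\mathcal T^i$ be its tangent space.

A profile with these supports belongs to $SC$ if and only if, for every $i$, the vector
$$\Big(p(z)\,\pi^i_0(z)\prod_{j\ne i}r^j(z)\Big)_{z\in Z_B}$$
has zero projection on $\mathcal T^i$. This is a system with as many equations as unknowns. For each $r$, its left side is a surjective linear function of the payoffs. By the transversality theorem, its solutions are isolated for almost all payoffs. They form a semialgebraic set, so they are finite in number. Each determines one outcome, and there are finitely many supports. Thus $\mathcal O$ is finite, and the outcome is constant on each component of $SC$.

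*Components.* Let $\sigma^*$ be a Nash equilibrium with outcome $\rho$, and let $\sigma\in\Sigma_\rho$. By (1), $(\sigma^i,\sigma^{*,-i})$ also has outcome $\rho$. So every $x$ in the support of $\sigma^i$ is a best response to $\sigma^{*,-i}$. Against either $\sigma^{-i}$ or $\sigma^{*,-i}$, such an $x$ reaches only nodes in $\operatorname{supp}\rho$. By (1) again, $u^i_x(\sigma)=u^i_x(\sigma^*)$.

Hence $\Sigma_\rho\subset SC$. Being convex, $\Sigma_\rho$ is a component, and its index is that of $\rho$. All other components contain no Nash equilibrium and have index zero. The essential components are therefore the sets $\Sigma_\rho$ with $\rho\in\mathcal O^*$, and $\mathcal O^*$ is nonempty.

*Limits.* Necessity follows from Proposition 1. For sufficiency, apply Theorem 1 to $T(\{\sigma\in SC:\rho_\sigma\in L\})$, and note that the outcome is a continuous function of $T\sigma$. $\square$

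### Proof of Theorem 3

Choose $\Gamma^i$ as in Step 1 of the proof of Lemma 1, but now within Hausdorff distance $\varepsilon$ of $\Theta^i_0$ instead of $\varepsilon$-dense. Let $c_0$ satisfy (5), and fix $\kappa>0$ with $4\kappa<\min\{c_0,\varepsilon^2/2\}$. Fix $\alpha\in(0,M(1-e^{-\kappa})]$ so small that any profile in which all played actions are within $\alpha$ of optimal lies within $\delta/2$ of a Nash equilibrium.

Let $d(\theta)=\sum_j\|\theta^j\|^2$, and consider $\xi>0$ with $\xi|I|+\xi^2\le\kappa$. For $\theta\in\Sigma^\circ$, use Claim A to form a kernel $P^i_\theta(\cdot\mid x)\otimes q_x$ in which $q_x$ has mean $-\alpha\theta^i_x$ and
$$D(\nu\|q_x)=\kappa\big(1+\|\theta^i-\mathbf 1_x\|^2\big)+\xi d(\theta)\in[\kappa,4\kappa].$$
Here $\mathbf 1_x$ is the unit vector at $x$. By Pinsker's inequality, this kernel is within $\varepsilon$ of $Q^i_\theta\in\Theta^i_0$. Its perceived payoff vector is $u^i(\theta)-\alpha\theta^i$. Its divergence at $\sigma$ is
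$$\kappa(2-\|\sigma^i\|^2)+\Delta^i(\sigma,\theta)+\xi d(\theta),$$
where
$$\Delta^i(\sigma,\theta)=\kappa\|\theta^i-\sigma^i\|^2+\sum_x\sigma^i_xD\big(P^i_\sigma(\cdot\mid x)\|P^i_\theta(\cdot\mid x)\big).$$

For each $\sigma$, the profile $\theta=\sigma[\beta]$ with $\beta$ small satisfies
$$\Delta^i(\sigma,\theta)+\xi d(\theta)<\xi d(\sigma)+\xi^2 \tag{8}$$
for all $i$. For this $\theta$, the inequality persists in a neighborhood of $\sigma$. By compactness, finitely many profiles $\theta$ suffice for all $\sigma$. Let $\Theta^i_\xi$ consist of their kernels and $\Gamma^i$. It is within Hausdorff distance $\varepsilon$ of $\Theta^i_0$.

The minimal divergence is at most $3\kappa<c_0$. So no best fit lies in $\Gamma^i$, and every best fit of player $i$ satisfies (8). In particular, $\Delta^i(\sigma,\theta)\le\xi|I|+\xi^2$ and $d(\theta)\le d(\sigma)+\xi$.

Let $\sigma$ be a limit of equilibria of $\Theta_\xi$ as $\xi\to0$, and let $\rho$ be its outcome. As in Step 4 of the proof of Lemma 1, each $\sigma^i$ is optimal for $w^i-\alpha\sigma^i$, where $w^i$ is a convex combination of vectors $u^i(\theta)$ with $\Delta^i(\sigma,\theta)=0$ and $d(\theta)\le d(\sigma)$. All these profiles $\theta$ belong to $\Sigma_\rho$.

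Optimality says that $\sigma^i$ is the unique maximizer of the strictly concave function
$$\hat\sigma^i\mapsto\hat\sigma^i\cdot w^i-\tfrac\alpha2\|\hat\sigma^i\|^2 .$$
Since $\Sigma_\rho$ is a product, the first term is constant on $\Sigma^i_\rho$. Thus $\sigma^i$ is the unique point of least norm in $\Sigma^i_\rho$. This holds for every $i$, so $\sigma$ is the unique minimizer of $d$ on $\Sigma_\rho$. Every $\theta$ above therefore equals $\sigma$.

It follows that $w^i=u^i(\sigma)$, and every played action is within $\alpha$ of optimal. So $\sigma$ is within $\delta/2$ of a Nash equilibrium, and $\Theta_\xi$ has the required property for small $\xi$. $\square$

### Proof of Proposition 2

Describe a profile by the probability $a$ that player 1 does not choose $O$ and a point $(l,p_2,p_3)\in[0,1]^3$. Here $l$ is the conditional probability of $\mathsf L$, and $p_j$ is the probability that $j$ chooses $\mathsf A$. Write $v_O,v_{\mathsf L},v_{\mathsf R}$ for player 1's perceived payoffs. In the standard model $v_{\mathsf L}+v_{\mathsf R}-2v_O=-2$. For small $\varepsilon$, all her perceived payoff vectors therefore satisfy
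$$v_{\mathsf L}+v_{\mathsf R}-2v_O<-1. \tag{9}$$

Suppose that there is no equilibrium with $a\le a_0$. Let $v$ be a sufficiently close Cellina approximation of $V$; it also satisfies (9). For $a\in[0,a_0]$, let $\Psi_a(l,p_2,p_3)$ be the point of $[0,1]^3$ nearest to
$$\big(l+v_{\mathsf L}-v_{\mathsf R},\ \ p_2+v^2_{\mathsf A}-v^2_{\mathsf B},\ \ p_3+v^3_{\mathsf A}-v^3_{\mathsf B}\big).$$
No fixed point of any $\Psi_a$ has $\max\{v_{\mathsf L},v_{\mathsf R}\}=v_O$, since otherwise a limit along finer approximations would be an equilibrium. By (9), no fixed point has $v_{\mathsf R}=v_O$. The total index $k$ of the fixed points with $v_{\mathsf R}>v_O$ is therefore independent of $a$.

At $a=0$, player 1's data do not depend on the other strategies, so $V^1$ is a constant compact convex set $V_0$. A limit of fixed points of $\Psi_0$ satisfies the equilibrium conditions of players 2 and 3. Hence $O$ is optimal for no element of $V_0$. By (9) and connectedness, either $v_{\mathsf R}>v_O$ throughout $V_0$, or $v_{\mathsf L}>v_O>v_{\mathsf R}$ throughout $V_0$. By upper hemicontinuity, the same holds for the approximation at $a=0$. So $k\in\{0,1\}$.

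Near $a=a_0$, player 1 uses $\mathsf L$ or $\mathsf R$ with probability at least $a_0/3$, and each other player uses some action with probability at least $1/2$. In the standard model, the distribution of terminal nodes after that one action determines the player's whole payoff vector linearly. By (3), $V$ is uniformly close to $u$ there when $\varepsilon$ is small.

With $u$ in place of $v$, the map $\Psi_{a_0}$ has the three fixed points $(1,0,0)$, $(1,1,1)$ and $(0,\tfrac12,\tfrac12)$. It is locally constant at the first two, so their indices are one and the index of the third is $-1$. Action $\mathsf R$ pays $-3$ at the first two and $1$ at the third. For small $\varepsilon$ we obtain $k=-1$, a contradiction. $\square$

### Proof of Theorem 4

We may assume that $R$ is not a point. Take $h$ and $F$ as in the proof of Theorem 1, with $\delta/2$ in place of $\delta$ and with $T$ injective on $F$. Let $\tau_n\to0$, and make two changes in Step 4 of the proof of Lemma 1. Choose the sequence $(\theta_k)$ outside $T^{-1}(T(F))$. For $\theta\in F$, use the perceived payoff vector $\bar u^i(\theta)\mathbf 1+\tau_n\ln\theta^i$. It is admissible for large $n$, and its logit response is $\theta^i$.

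A limit of logit responses with vanishing scale is optimal for the limiting payoffs. So the limit argument of Step 4 applies to equilibria of the perturbed games. By EP's Theorem 2, for large $n$ every limit of learning $\sigma$ has $T\sigma$ within $\delta$ of $L$, whatever the priors. Fix such an $n$ with $\tau_n<\varepsilon$. It remains to show that each $\sigma\in F$ is a limit of learning.

By (5), (6) and Assumption 3(ii), each player has a unique best fit $Q^i_*$ at $\sigma$, namely the kernel indexed by $\sigma$. For each $i$ and each $Q\ne Q^i_*$ in her model, let $\Lambda_t$ be the posterior log-odds of $Q^i_*$ against $Q$. Its increments are bounded and have conditional mean $K^i(\sigma_t,Q)-K^i(\sigma_t,Q^i_*)$. When all the log-odds are large, $\sigma_t$ is close to $\sigma$. Hence there are $b,m>0$ such that all the conditional means are at least $m$ whenever all the log-odds are at least $b$.

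Suppose that at some date all the log-odds exceed $b+k$. If the martingale part of each stays above $-k-mt/2$ after $t$ further periods, for all $t$, then by induction all the log-odds stay above $b+mt/2$. In that event $\sigma_t\to\sigma$. By Azuma's inequality, the event fails with probability at most
$$c_1\sum_{t\ge1}\exp\big(-c_2(k+mt/2)^2/t\big)$$
for constants $c_1,c_2>0$. This is less than one for large $k$.

Under independent repeated play of $\sigma$, all the log-odds tend to infinity almost surely. So some feasible finite history makes them all exceed $b+k$. With logit perturbations that history has positive probability. Therefore $\sigma$ is a limit of learning. $\square$
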